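\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Children}{Children}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Bypassing Rule for Geographic Spines}
\author{Claude}
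\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Disclosure Avoidance System of the 2020 Census takes noisy measurements in
each unit of a geographic hierarchy called a spine. A unit is bypassed by giving
its privacy-loss budget to its children. Cumings-Menon et al.\ proved that, under
Laplace noise, bypassing a unit with $c$ equally budgeted children does not
increase the least squares variance of any linear query, provided that each child
has at least $(c-1)/2$ times the budget of the parent. This paper gives a short
proof of their theorem: the precision that the children gain is enough to rebuild
the parent's measurement by addition. The proof also covers children with unequal
budgets, and it extends to discrete Laplace noise. Afterward, we give a direct
proof of the accompanying result that bypassing preserves the privacy guarantee.
\end{abstract}

\maketitle

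\section{Introduction}

The 2020 Census Disclosure Avoidance System (DAS) protects respondents by adding
independent noise to tabulations and then post-processing the results
\cite{topdown}. The tabulations are computed in \emph{geographic units}, or
\emph{geounits}, such as states, counties, tracts, and blocks, which form a rooted
tree known as the \emph{spine}. Each geounit receives a proportion of the
privacy-loss budget (PLB), and a larger proportion means less noise.

Cumings-Menon et al.\ \cite{spines} describe how the spine was optimized for
accuracy. One of their operations is to \emph{bypass} a geounit, \textit{i.e.}, to
stop measuring it and add its PLB proportion to that of each of its children.
Their main accuracy result \cite[Theorem~2]{spines} concerns Laplace noise and the
weighted least squares (WLS) estimator. It states that if a parent with proportion
$p$ has $c$ children, each with proportion $g\geq(c-1)p/2$, then bypassing the
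parent does not increase the variance of any query. They also show that the
privacy guarantee holds both before and after spine optimization
\cite[Theorems~1 and~3]{spines}.

\subsection{Contributions}

This paper provides a simpler proof of the accuracy result. An example shows the
whole argument. Suppose that a parent and its three children each have a count
measured with \emph{precision}, or inverse variance, equal to one. Bypassing the
parent doubles the PLB of each child, which raises its precision to four. For
least squares, one measurement with precision four is interchangeable with two
independent measurements with precisions one and three. The first is what the
child had before. The second has variance $1/3$, so its sum over the three
children measures the parent with variance one. Everything that was available
before the bypass has been recovered.

The only earlier proof we know is the original one. It factors the variance matrix
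as a Kronecker product, uses the fact that inversion reverses the semidefinite
order, writes a difference of information matrices in block form, compresses this
to a $c\times c$ matrix, and finds the smallest eigenvalue. The last steps can be
shortened with the Cauchy--Schwarz inequality, but one is then still verifying a
matrix inequality and inverting it. Our proof never compares the two information
matrices, and its only computation is $(g+p)^2-g^2\geq cp^2$, which is the
hypothesis rearranged. It relies on one general fact, the Gauss--Markov theorem,
whose short proof is included. Since the argument treats one query at a time and
one child at a time, it also applies to unequal budgets and to discrete Laplace
noise.

The ingredients are well known. Combining a parent's measurement with a sum over
its children is the basis of the estimators of Hay et al.\ \cite{hay} and Honaker
\cite{honaker}, and of their extensions to census data \cite{gls,bluedown}; see
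also \cite{lebeda}, where Gaussian noise on a tree is optimized for the maximum
variance. Comparing two experiments by reproducing one from the other is an idea of
Blackwell \cite{blackwell}. Linear experiments are compared in
\cite{hansen,stepniak}, and linear Gaussian privacy mechanisms in \cite{common}.
The closest precursor is \cite[Remark~1]{spines}, which obtains the threshold by a
scalar calculation for the parent's total population, and relies on the theorem
for all other queries. What we add is the step of splitting the children's
measurements, which handles all queries at once.

\subsection{Paper Outline}

Section~\ref{prelims} collects the standard facts that we need, and
Section~\ref{spine} defines the measurements on the spine. Section~\ref{bypassing}
proves the accuracy result (Theorem~\ref{main}), shows that it is sharp, and then
proves the privacy result (Theorem~\ref{private}). The proof of Theorem~\ref{main}
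needs only Sections~\ref{wls} and~\ref{spine}. No result of \cite{spines} is used.

\subsection{Notation}

Bold lower case letters are column vectors. \emph{Laplace noise} with scale $b$
has density proportional to $\exp(-|t|/b)$, and \emph{Gaussian noise} with
parameter $\sigma^2$ has density proportional to $\exp(-t^2/(2\sigma^2))$. The
noise is \emph{continuous} when $t$ ranges over $\rr$ and \emph{discrete} when $t$
ranges over $\zz$; in the discrete case, integrals are read as sums. Continuous
Laplace noise has variance $2b^2$. Results in \cite{spines} are numbered as in the
version dated March 2024.

\section{Differential Privacy and Least Squares}\label{prelims}

\subsection{Privacy Definitions}

Let $\univ$ be a set of databases with the same number of records. Two of them are
\emph{neighbors} if they differ by the replacement of one record. For the DAS,
$\univ$ consists of the databases that have the given state populations and
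satisfy the group quarters, imputation, and edit constraints.

\begin{definition}[\cite{dmns,bunsteinke}]
A mechanism $\mech$ on $\univ$ is \emph{$\epsilon$--differentially private}
($\epsilon$--DP) if
$\mathrm{P}(\mech(x)\in E)\leq e^{\epsilon}\,\mathrm{P}(\mech(x')\in E)$ for all
neighbors $x,x'$ and all events $E$. It is \emph{$\rho$--zero-concentrated
differentially private} ($\rho$--zCDP) if
$D_\lambda(\mech(x)\,\|\,\mech(x'))\leq\lambda\rho$ for all neighbors and all
$\lambda>1$, where
$D_\lambda(f\,\|\,h)=(\lambda-1)^{-1}\log\int f^\lambda h^{1-\lambda}$ for
densities $f,h$.
\end{definition}

Both guarantees are preserved by post-processing \cite{bunsteinke}.

\subsection{The Privacy Loss of One Count}

The following standard bounds are used only in Theorem~\ref{private}. The argument
for discrete Gaussian noise is that of \cite{cks}.

\begin{lemma}[\cite{dmns,grs,bunsteinke,cks}]\label{shift}
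Let $f$ and $h$ be the densities of $k+y$ and $k'+y$, where $k,k'$ are integers
with $|k-k'|=1$ and the noise $y$ is either continuous or discrete.
\begin{enumerate}
\item If $y$ is Laplace with scale $b$, then $f\leq e^{1/b}h$.
\item If $y$ is Gaussian with parameter $\sigma^2$, then
$D_\lambda(f\,\|\,h)\leq\lambda/(2\sigma^2)$ for all $\lambda>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. For the second, take $(k,k')=(1,0)$ by
symmetry, and let $\theta(\mu)=\int e^{-(t-\mu)^2/(2\sigma^2)}\,dt$. Completing
the square gives
\[
\int f^\lambda h^{1-\lambda}
=e^{\lambda(\lambda-1)/(2\sigma^2)}\,\theta(\lambda)/\theta(0).
\]
In the continuous case $\theta$ is constant. In the discrete case Poisson
summation gives
$\theta(\mu)=\sqrt{2\pi\sigma^2}\sum_{j\in\zz}e^{-2\pi^2\sigma^2j^2}\cos(2\pi j\mu)
\leq\theta(0)$.
\end{proof}

\subsection{Weighted Least Squares}\label{wls}

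Let $\bx\in\rr^N$ be an unknown vector. A \emph{measurement} of the query
$\bs^\top\bx$ with \emph{precision} $\tau>0$ is $\bs^\top\bx$ plus noise with mean
zero and variance $1/\tau$. Precision zero means that no measurement is taken.
Independent measurements $z_j$ of the queries $\bs_j^\top\bx$, with precisions
$\tau_j$, have the \emph{information matrix}
\begin{equation}\label{info}
M=\sum_j\tau_j\,\bs_j\bs_j^\top .
\end{equation}
The WLS estimator exists when $M$ is invertible. It is given by
$\hat\bx=M^{-1}\sum_j\tau_jz_j\bs_j$, it is unbiased, and $\Var(\hat\bx)=M^{-1}$.
The \emph{matrix mechanism} \cite{li} answers a workload matrix $W$ with
$W\hat\bx$.

\begin{lemma}[Gauss--Markov; see \cite{aitken}]\label{gm}
Suppose that $\check\bx$ is a linear function of independent measurements with
information matrix $M$, and that $\mathrm{E}\,\check\bx=\bx$ for all
$\bx\in\rr^N$. Then $M$ is invertible, and
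$\bw^\top M^{-1}\bw\leq\Var(\bw^\top\check\bx)$ for all $\bw\in\rr^N$.
\end{lemma}

\begin{proof}
Rescale the measurements to have variance one, and stack them in a vector $\bz$
with mean $S\bx$, so that $M=S^\top S$. Write $\check\bx=K\bz$. Unbiasedness means
that $KS=I$, so $M$ is invertible. The variance of $\bw^\top\check\bx$ is the
squared length of $K^\top\bw$. The orthogonal projection of this vector onto the
column space of $S$ is $SM^{-1}S^\top K^\top\bw=SM^{-1}\bw$, which has squared
length $\bw^\top M^{-1}\bw$.
\end{proof}

\section{Measurements on the Spine}\label{spine}

The spine has \emph{geolevels} $1,\dots,L$, with the root in geolevel $1$ and the
blocks in geolevel $L$. Each block has a histogram with $n$ cells, and $\bx$ is
the concatenation of these histograms. The histogram $\bx_u\in\rr^n$ of a geounit
$u$ is the sum of the histograms of its blocks, so every parent $u$ satisfies
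\begin{equation}\label{additive}
\bx_u=\sum_{v\in\Children(u)}\bx_v .
\end{equation}

A \emph{query group} is a zero-one matrix with $n$ columns and exactly one nonzero
entry in each column, \textit{e.g.}, the matrix of a marginal of the histogram.
Geolevel $l$ has query groups $Q[i,l]$, which are stacked to form its strategy
matrix $B[l]$, and query proportions $\alpha_{i,l}>0$ with
$\sum_i\alpha_{i,l}=1$. Each geounit $u$ has a PLB proportion $\gamma_u\geq0$.

For each geounit $u$ with $\gamma_u>0$, in geolevel $l$ say, and each row
$\bb^\top$ of each $Q[i,l]$, the mechanism $\mech$ releases $\bb^\top\bx_u$ plus
independent noise. We call $\omega=\gamma_u\alpha_{i,l}$ the \emph{share} of this
measurement. As in \cite{spines}, the noise is Laplace with scale
$2/(\epsilon\omega)$ in the case of $\epsilon$--DP, and Gaussian with parameter
$1/(\rho\omega)$ in the case of $\rho$--zCDP. Geounits with $\gamma_u=0$ release
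nothing, or equivalently a constant.

\section{Bypassing Geounits}\label{bypassing}

\emph{Bypassing} a parent $u$ replaces $\gamma_v$ by $\gamma_v+\gamma_u$ for each
child $v$, and then sets $\gamma_u$ to zero. The DAS implements a variant, in
which $u$ is replaced by one new geounit above each child $v$; the new geounit
receives $\gamma_v+\gamma_u$ and $v$ receives zero. The two versions produce the
same measurements when all geolevels use the same query groups and query
proportions.

The next result is \cite[Theorem~2]{spines} without the requirement that the
children have equal proportions. As in that paper, the WLS estimator is assumed to
exist for the initial allocation.

\begin{theorem}\label{main}
Suppose that $\mech$ uses continuous Laplace noise, and that all geolevels use the
same strategy matrix $B$ and query proportions $\{\alpha_i\}_i$. Let $u$ be a
geounit with $c\geq1$ children, and suppose that $\gamma_v\geq(c-1)\gamma_u/2$ for
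each child $v$. Let $\hat\bx_0$ be the WLS estimator before bypassing $u$. Then
the WLS estimator $\hat\bx_1$ after bypassing $u$ exists, and
\[
\Var(\bw^\top\hat\bx_1)\leq\Var(\bw^\top\hat\bx_0)
\qquad\text{for all }\bw\in\rr^N .
\]
In particular, for every workload $W$, no diagonal element of $\Var(W\hat\bx)$
increases.
\end{theorem}

\begin{proof}
Assume $\gamma_u>0$, since otherwise nothing changes. Fix a row $\bb^\top$ of $B$,
belonging to query group $i$, and let $\kappa=(\epsilon\alpha_i)^2/8$. Before the
bypass, this row is measured in each geounit $v$ with precision
$\tau_v=\kappa\gamma_v^2$. The bypass raises the precision in each child $v$ of
$u$ by
\begin{equation}\label{gain}
\delta_v=\kappa\gamma_u(\gamma_u+2\gamma_v)\geq c\,\tau_u .
\end{equation}
Starting from the measurements after the bypass, replace that of each child $v$ by
two independent measurements of $\bb^\top\bx_v$, with precisions $\tau_v$ and
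$\delta_v$. By \eqref{info}, this split leaves the information matrix $M_1$
unchanged. The first measurement has the child's original precision. By
\eqref{additive}, the sum of the $c$ second measurements is a measurement of
$\bb^\top\bx_u$, and by \eqref{gain} its variance is
$\sum_v1/\delta_v\leq1/\tau_u$.

After doing this for every row of $B$, we hold a substitute for each original
measurement, with the same mean and no larger variance. The substitutes are
independent, because no measurement was used twice. Inserting them into the linear
formula for $\hat\bx_0$ therefore gives an unbiased estimator $\check\bx$ with
$\Var(\bw^\top\check\bx)\leq\Var(\bw^\top\hat\bx_0)$. By Lemma~\ref{gm}, applied
to the measurements after the split, $M_1$ is invertible and
\[
\Var(\bw^\top\hat\bx_1)=\bw^\top M_1^{-1}\bw\leq\Var(\bw^\top\check\bx)
\leq\Var(\bw^\top\hat\bx_0).\qedhere
\]
\end{proof}

Note that the split measurements are only a device for bounding
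$\bw^\top M_1^{-1}\bw$. They are never released, their noise need not be Laplace,
and they need not be computable from the actual measurements.

Note also that the hypothesis of Theorem~\ref{main} is the test applied by
\cite[Algorithm~3]{spines} under $\epsilon$--DP, which uses the smallest
proportion among the children. Earlier bypasses can leave these proportions
unequal, and the theorem covers such steps as well. This completes the proof of
the accuracy result; the two remarks below are supplements to it.

\begin{remark}[Sharpness]\label{sharp}
The proof uses \eqref{gain} only to obtain $\sum_v1/\delta_v\leq1/\tau_u$. For
$\gamma_u>0$, this inequality reads
\begin{equation}\label{exact}
\sum_{v\in\Children(u)}\frac{\gamma_u}{\gamma_u+2\gamma_v}\leq1,
\end{equation}
and for equal proportions it is the hypothesis of the theorem. Condition
\eqref{exact} is also necessary. To see this, let $d=\gamma_u^2$,
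$d_v=(\gamma_v+\gamma_u)^2-\gamma_v^2$, and $T=\sum_v1/d_v$, so that \eqref{exact}
fails exactly when $dT>1$. Suppose that it fails. Let $\be\in\rr^n$ be a standard
basis vector. Since the children have disjoint sets of blocks, there is a
$\bxi\in\rr^N$ with $\bxi_v=\be/d_v$ for each child $v$, and then $\bxi_u=T\be$.
The information matrices $M_0$ and $M_1$ before and after the bypass satisfy
\[
\bxi^\top(M_1-M_0)\bxi=(T-dT^2)\sum_{\bb}\kappa_{\bb}\,(\bb^\top\be)^2<0,
\]
where $\kappa_{\bb}$ is the value of $\kappa$ for the row $\bb^\top$. The matrix
$M_1$ is invertible, because each discarded query is a sum of measured ones. For
$\bw=M_0\bxi$, the Cauchy--Schwarz inequality gives
\[
\bw^\top M_1^{-1}\bw\geq\frac{(\bxi^\top M_0\bxi)^2}{\bxi^\top M_1\bxi}
>\bxi^\top M_0\bxi=\bw^\top M_0^{-1}\bw,
\]
so the variance of this query increases.

For continuous Gaussian noise, precision is proportional to $\gamma_v$ rather than
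$\gamma_v^2$. The same reasoning applies with $\kappa=\rho\alpha_i$ and
$d=d_v=\gamma_u$, so that $dT=c$. Bypassing therefore increases the variance of
some query exactly when $c\geq2$. This is the rule for $\rho$--zCDP given in
\cite[Section~5]{spines}.
\end{remark}

\begin{remark}[Discrete Laplace noise]
Theorem~\ref{main} also holds for discrete Laplace noise, when the WLS weights are
the true precisions. This noise has variance $2e^{-t}/(1-e^{-t})^2$ at scale
$1/t$, so its precision is $\cosh t-1$. Only \eqref{gain} needs to be checked. Let
$s=\epsilon\alpha_i\gamma_u/2$ and $t=\epsilon\alpha_i\gamma_v/2$. The hypothesis
says that $t+s/2\geq cs/2$, and $\sinh(cs/2)\geq c\sinh(s/2)$ by convexity, so
\[
\delta_v=\cosh(t+s)-\cosh t=2\sinh(t+s/2)\sinh(s/2)\geq2c\sinh^2(s/2)=c\,\tau_u .
\]
\end{remark}

\subsection{The Privacy Guarantee after Bypassing}

Before any bypass, every geounit in geolevel $l$ has the same proportion
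$\beta_l$, where $\sum_l\beta_l=1$. This is so for each spine considered in
\cite{spines}, including those obtained by regrouping blocks and tracts. As in
that paper, the spine and the constraints used in post-processing are the same for
all databases in $\univ$. The next result contains
\cite[Theorems~1 and~3]{spines}. Its proof rests on the same invariant as theirs,
the total PLB along a path, but follows a single record in place of manipulating
the strategy matrix. This way of accounting is standard for trees; see, for
example, \cite{hay,lebeda}.

\begin{theorem}\label{private}
Start from any spine with proportions $\{\beta_l\}_l$ as above, and apply any
finite, possibly empty, sequence of bypasses of either version. Then $\mech$ is
$\epsilon$--DP under Laplace noise and $\rho$--zCDP under Gaussian noise, whether
the noise is continuous or discrete. The same holds for the DAS, which
post-processes the output of $\mech$.
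\end{theorem}

\begin{proof}
The proportions of the geounits containing a given block sum to one initially, and
no bypass changes this sum. In each of these geounits, a record in the block is
counted by exactly one row of each query group, and the query proportions sum to
one. Hence the measurements that count a given record have total share one.
Replacing one record by another thus changes the true answers by $\pm1$ on a set
$J$ of measurements with $\sum_{j\in J}\omega_j\leq2$, and changes no other
answer.

Over independent measurements, density ratios multiply and the divergences
$D_\lambda$ add. By Lemma~\ref{shift}, the ratio of the two output densities under
Laplace noise is at most $\exp(\sum_{j\in J}\epsilon\omega_j/2)\leq e^\epsilon$,
and their divergence under Gaussian noise is at most
$\sum_{j\in J}\lambda\rho\omega_j/2\leq\lambda\rho$.
\end{proof}

\end{document}
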